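# A non-universality proof and sharp worst-case approximation rates for passive port-Hamiltonian neural networks with fixed sparse masks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A port-Hamiltonian neural network fits a vector field by $(J-R)\nabla H$. It can be made sparse by confining the off-diagonal entries of $J$ and $R$ to the edges of a graph $G$, called the mask. We determine the cost of a mask in fixed coordinates, allowing $H$ to be non-separable and every entry to depend on the whole state. In each dimension $n\ge3$, we construct a stable linear system that continuous passive models ($R\succeq0$) with incomplete masks cannot approximate uniformly, whatever their $C^1$ Hamiltonian. For the mean-square residual on the unit ball, we fix a sufficiently large bound on the conditioning of $H$ and bound the normalized matrix entries by $\Lambda$. Every exponentially stable $C^2$ field is then fitted with residual $O(\Lambda^{-\kappa}(\log\Lambda)^{\ell})$, where $\kappa$ is the vertex connectivity of $G$ and $\ell$ is an explicit invariant of its minimum separators. Our linear system attains this order for every incomplete mask. Without the sign constraint on $R$, the worst-case order is $\Lambda^{-\delta-1}$, where $\delta$ is the minimum degree. A state-dependent mask with at most $3n-2$ active edges represents every such field exactly.

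**Keywords:** port-Hamiltonian neural networks, sparse interconnection, passivity, approximation lower bounds, vertex connectivity, memristive neurons

## 1. Introduction

Coupled neurons synchronize when the differences between their states decay. Proofs of this decay usually rest on an energy-like function of the errors [1]. Such functions are hard to find by hand, which makes it attractive to learn them from data.

Hamiltonian neural networks [2] learn a conserved energy. Their port-Hamiltonian extensions [3, 4] use the model $\dot e=(J-R)\nabla H$, with a skew-symmetric interconnection matrix $J$ and a symmetric dissipation matrix $R$. The model is passive if $R\succeq0$. In that case $H$ cannot increase, so a positive definite $H$ certifies stability of the learned system. Roth et al. [5] build this guarantee into the architecture.

Babaeian and Yamakou [6] applied the approach to the synchronization errors of two memristive Hindmarsh–Rose neurons. Their port-Hamiltonian physics-informed neural network (pH-PINN) takes $R$ diagonal and restricts $J$ to a star centred on the voltage error. They justify this mask by a separability assumption on $\nabla H$. They also offer the method as a template for other systems and suggest removing the assumption through adaptive masking. Sparse interconnection matrices are used in distributed port-Hamiltonian control as well [7].

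The expressive power of unmasked models is well understood. McLachlan, Quispel and Robidoux [8] gave an explicit formula that puts a system with a Lyapunov function into linear-gradient form. Bárta, Chill and Fašangová [9] showed that a strict Lyapunov function even yields a gradient form away from equilibria. Karsai et al. [10] construct port-Hamiltonian representations of passive nonlinear systems. Di Persio, Ehrhardt and Outaleb [11] prove universal approximation for stochastic port-Hamiltonian networks.

These results do not prescribe a zero pattern. Zero patterns of stable matrices [12] and diagonal Lyapunov functions [13] have been studied extensively, but a masked network has much more freedom. Its Hamiltonian may couple all variables, and its matrix entries are arbitrary functions of the state. We know of no earlier lower bound or approximation rate for this class.

We show that passive models with a fixed mask approximate all exponentially stable fields uniformly only when the mask is complete. We then consider the mean-square residual on a ball, for Hamiltonians of bounded conditioning and normalized matrix entries bounded by $\Lambda$. For every incomplete mask $G$, the exact worst-case order is

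$$\Lambda^{-\kappa(G)}(\log\Lambda)^{\ell(G)},$$

where $\kappa$ is the vertex connectivity and $\ell$ is defined in Section 2. One linear system gives the lower bound for all masks, so choosing the mask after seeing the data does not avoid it. The star has the smallest exponent of any connected mask.

The mechanism is a power balance. Where $\nabla H$ vanishes on a set of vertices that separates the mask, no power passes between the two sides. A passive model must then dissipate on each side separately. The target need not do so, and we show that no admissible Hamiltonian avoids such points.

Section 2 defines the models, the mask invariants and the hard targets. Section 3 proves the results for passive models. Section 4 treats sign-free dissipation and state-dependent masks. Section 5 discusses five-dimensional masks and the neuron of [6], and Section 6 concludes.

## 2. Mathematical model and mask invariants

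Throughout, $n\ge3$, $V=\{1,\dots,n\}$, $|\cdot|$ is the Euclidean norm, and $B$ is the closed unit ball of $\mathbb R^n$. Positive constants $c,C$ may change from line to line, but never depend on $\Lambda$ or on the fitted model. The symbol $\asymp$ denotes two-sided bounds with such constants. We identify a matrix $A$ with the field $e\mapsto Ae$.

**Definition 2.1 (Masked models).** A *mask* is a simple graph $G$ on $V$. Let $\mathcal S(G)$ be the set of real matrices $M$ with $M_{ij}=0$ whenever $i\ne j$ are non-adjacent. Write $M=J-R$, with $J$ skew-symmetric and $R$ symmetric. The *passive* matrices form the subset

$$\mathcal P(G)=\{M\in\mathcal S(G):R\succeq0\}.$$

A *model* is a vector field $e\mapsto M(e)\nabla H(e)$.

**Definition 2.2 (Stable field).** A field $F\in C^2(\mathbb R^n,\mathbb R^n)$ is *stable* if $F(0)=0$, the matrix $DF(0)$ is Hurwitz, and every solution starting in $B$ tends to $0$.

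**Definition 2.3 (Best residual).** For $0<\mu\le\frac12$, let $\mathcal H_\mu$ consist of the functions $H\in C^1(B)$ such that

$$H(0)=0,\qquad H(e)\ge\mu|e|^2,\qquad \nabla H\text{ is 1-Lipschitz}.$$

For $\Lambda\ge2$, define

$$E^{\mathcal P}_G(F;\mu,\Lambda)=\inf_{H,M}\int_B|F(e)-M(e)\nabla H(e)|^2\,de. \tag{1}$$

The infimum is over $H\in\mathcal H_\mu$ and measurable $M:B\to\mathcal P(G)$ with all $|M_{ij}|\le\Lambda$. Replacing $\mathcal P(G)$ by $\mathcal S(G)$ defines the *sign-free* residual $E^{\mathcal S}_G$.

**Remark 1.** The Lipschitz condition fixes the scaling $(H,M)\mapsto(H/L,LM)$, and $1/\mu$ bounds the conditioning of $H$. The outputs of a tanh network are bounded by the $\ell^1$ norm of its read-out weights and biases. A lower bound on $\Lambda$ therefore bounds these weights from below, at any width and depth. Requiring $M$ to be smooth does not change (1), because mollification preserves its convex constraints.

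For $U\subset V$, let $\partial U$ be the set of edges with exactly one endpoint in $U$.

**Definition 2.4 (Marked cuts).** A *marked cut* is a triple $\tau=(U,a,b)$ in which $a\in U$ and $b\notin U$ are non-adjacent. A *cover* of $\tau$ is a subset of $V\setminus\{a,b\}$ that meets every edge of $\partial U$. Let $\kappa_\tau$ be the minimum size of a cover. Let $\ell_\tau$ be the affine dimension of the set of indicator vectors of minimum covers. For an incomplete mask, put

$$\kappa(G)=\min_\tau\kappa_\tau,\qquad \ell(G)=\max\{\ell_\tau:\kappa_\tau=\kappa(G)\}.$$

Every cover separates $a$ from $b$. Conversely, if $G-S$ is disconnected, then $S$ covers a marked cut whose side $U$ is a component of $G-S$. Hence $\kappa(G)$ is the usual vertex connectivity. If the minimum separator is unique, then $\ell(G)=0$. A star has $(\kappa,\ell)=(1,0)$, and a path on at least four vertices has $(\kappa,\ell)=(1,1)$.

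The lower bounds use the following property, a strong form of the failure of D-stability [13].

**Definition 2.5 (Obstructed pair).** A pair of distinct vertices $a,b$ is *obstructed* for a matrix $A$ if there are $\alpha,\beta>0$ and a vector $\nu$ with support exactly $\{a,b\}$ such that

$$\alpha\nu_a(Ae)_a+\beta\nu_b(Ae)_b=\nu\cdot e\qquad\text{for all }e. \tag{2}$$

Pole placement gives a Hurwitz matrix for which every pair is obstructed. Define $A_*$ by

$$(A_*e)_j=j\,(e_j+w\cdot e),\qquad w_j=-\frac{(j+1)^n}{j\prod_{l\ne j}(j-l)}. \tag{3}$$

The rank-one determinant formula and partial fractions give

$$\det(\lambda I-A_*)=\prod_{j}(\lambda-j)\Big(1-\sum_j\frac{jw_j}{\lambda-j}\Big)=(\lambda+1)^n,$$

so $A_*$ is Hurwitz. For any $a\ne b$, Eq. (2) holds with

$$\nu_a=1,\qquad \nu_b=-1,\qquad \alpha=1/a,\qquad \beta=1/b. \tag{4}$$

## 3. Passive models with a fixed mask: A power-balance approach

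### 3.1. Failure of uniform approximation

The first result requires no bound on $M$, and no positivity or conditioning of $H$.

**Theorem 3.1 (Uniform error floor).** *There is $c_n>0$ such that*

$$\sup_{e\in B}|A_*e-M(e)\nabla H(e)|\ge c_n$$

*for every incomplete mask $G$, every $H\in C^1(B)$ and every continuous $M:B\to\mathcal P(G)$.*

*Proof.* Write $A=A_*$ and $f=M\nabla H$, and let $\varepsilon$ be the supremum. Choose non-adjacent vertices $a\ne b$ and take $\nu,\alpha,\beta$ from (4). We derive a contradiction when $\varepsilon$ is below a threshold depending only on $n,a,b$. This suffices because there are finitely many pairs.

By (3), every eigenvector of $A$ is a multiple of $(j/(j+1))_{j\in V}$, which is not orthogonal to $\nu$. The invariant subspace $\{e:\nu\cdot\exp(tA)e\equiv0\}$ therefore contains no eigenvector, so it is trivial.

Choose $P\succ0$ with $PA+A^{\mathsf T}P\prec0$, scaled so that $\Omega=\{e:e^{\mathsf T}Pe\le1\}$ lies in the interior of $B$. Analyticity in $t$ and compactness give

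$$\gamma:=\min_{e\in\partial\Omega}\ \max_{1\le t\le2}|\nu\cdot\exp(tA)e|>0.$$

For small $\varepsilon$, the field $f$ points strictly inward on $\partial\Omega$. It is also nonzero on

$$\Sigma=\{e\in\Omega:|\nu\cdot e|\ge\gamma/2\},$$

so $\nabla H\ne0$ on $\Sigma$.

Let $e^{(0)}$ minimize $H$ on $\partial\Omega$. By Peano's theorem, $\dot e=f(e)$ has a solution starting at $e^{(0)}$. It lies in the interior of $\Omega$ for all $t>0$. By variation of constants, it stays within $C\varepsilon$ of $\exp(tA)e^{(0)}$ on $[0,2]$. Passivity makes $H$ nonincreasing along it.

For small $\varepsilon$ we thus obtain an interior point $e^{(1)}$ with $H(e^{(1)})\le H(e^{(0)})$ and $|\nu\cdot e^{(1)}|>\gamma/2$. Since $\nabla H(e^{(1)})\ne0$, a small displacement makes the first inequality strict. Replacing $\nu$ by $-\nu$ preserves (2), so we may assume $\nu\cdot e^{(1)}>\gamma/2$.

The compact set $K=\{e\in\Omega:H(e)\le H(e^{(1)})\}$ does not meet $\partial\Omega$. Let $e^*$ maximize $\nu\cdot e$ on $K$, and put $p=\nabla H(e^*)$. Then $e^*\in\Sigma$, so $p\ne0$. Moreover, $p=\lambda\nu$ for some $\lambda>0$. Otherwise a small step in the direction $\nu/|\nu|-p/|p|$ would decrease $H$ and increase $\nu\cdot e$.

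Since $M_{ab}=M_{ba}=0$ and $M_{aa},M_{bb}\le0$, at $e^*$ we have

$$\alpha\nu_af_a+\beta\nu_bf_b=\lambda(\alpha M_{aa}+\beta M_{bb})\le0.$$

Subtracting this from (2) gives $\gamma/2<\nu\cdot e^*\le(\alpha+\beta)\varepsilon$, which is impossible for small $\varepsilon$. ∎

### 3.2. A lower bound for the mean-square residual

We next estimate the volume of the set on which the residual must be large. The first lemma is the power balance across a cut.

**Lemma 3.2 (Cut inequality).** *If $M\in\mathcal P(G)$ has entries bounded by $\Lambda$, then for all $p\in\mathbb R^n$ and $U\subset V$,*

$$\sum_{i\in U}p_i(Mp)_i\le\Lambda\sum_{ij\in\partial U}|p_ip_j|.$$

*Proof.* The terms $p_iM_{ij}p_j$ with $i,j\in U$ have nonpositive sum, because principal submatrices of $R$ are positive semidefinite. Every other nonzero term corresponds to an edge of $\partial U$. ∎

The second lemma shows that an admissible Hamiltonian cannot avoid a prescribed set of small gradients. It uses the tilting argument of the Alexandrov–Bakelman–Pucci estimate [14, Section 9.1].

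**Lemma 3.3 (Tilting).** *Let $H\in\mathcal H_\mu$, and let $Y\subset\{p:|p|<\mu\}$ be compact. There is a compact $Z\subset B$ with $\operatorname{vol}Z\ge\operatorname{vol}Y$ such that, for $e\in Z$ and $p=\nabla H(e)$,*

$$p\in Y,\qquad |p|\le|e|,\qquad p\cdot e\ge\mu|p||e|. \tag{5}$$

*Proof.* Put $Z=\{e\in B:\nabla H(e)\in Y,\ \nabla H(e)\cdot e\ge\mu|e|^2\}$. Since $\nabla H(0)=0$, we have $|\nabla H(e)|\le|e|$, and (5) follows.

For $p\in Y$, the function $H(e)-p\cdot e$ vanishes at $0$ and is positive on $\partial B$. It therefore has an interior minimizer, at which $\nabla H(e)=p$ and $p\cdot e\ge H(e)\ge\mu|e|^2$. Thus $\nabla H(Z)=Y$. A 1-Lipschitz map does not increase volume. ∎

For a marked cut $\tau=(U,a,b)$, define

$$T_\tau(\varepsilon)=\big\{z\in[-1,1]^{V\setminus\{a,b\}}:\ |z_iz_j|\le\varepsilon\text{ for all }ij\in\partial U\big\},$$

with the convention $z_a=z_b=1$. The third lemma is a Newton-polyhedron computation in the style of [15]. It uses the standard rounding argument for bipartite vertex covers [16].

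**Lemma 3.4 (Volume of a weak cut).** *For $0<\varepsilon\le\frac12$,*

$$\operatorname{vol}T_\tau(\varepsilon)\asymp\varepsilon^{\kappa_\tau}\big(\log(1/\varepsilon)\big)^{\ell_\tau}.$$

*Proof.* Put $d=n-2$ and $L=\log(1/\varepsilon)$. Substituting $|z_i|=\exp(-Ls_i)$ gives

$$\operatorname{vol}T_\tau(\varepsilon)=(2L)^d\int_Q\exp(-L\|s\|_1)\,ds, \tag{6}$$

where $Q=\{s\in\mathbb R_{\ge0}^d:s_i+s_j\ge1\text{ for all }ij\in\partial U\}$ and $s_a=s_b=0$.

For $s\in Q$ and $0<\theta<1$, the set

$$S_\theta=\{i\in U:s_i\ge\theta\}\cup\{j\notin U:s_j>1-\theta\}$$

is a cover, and $\int_0^1\mathbf 1_{S_\theta}\,d\theta\le s$ coordinatewise. Hence $s=\sum_S\lambda_S\mathbf 1_S+r$, where the sum is a convex combination of covers and $r\ge0$.

Let $Q_t=\{s\in Q:\|s\|_1\le\kappa_\tau+t\}$. Let $P$ be the convex hull of the indicator vectors of minimum covers, so that $\dim P=\ell_\tau$. A non-minimum cover has size at least $\kappa_\tau+1$. For $s\in Q_t$, the total weight of such covers plus $\|r\|_1$ is therefore at most $t$. It follows that $Q_t$ lies within distance $dt$ of $P$. Also, $Q_t$ contains $P+[0,t/d]^d$. Consequently,

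$$c\,t^{d-\ell_\tau}\le\operatorname{vol}Q_t\le C\,t^{d-\ell_\tau}(1+t)^{\ell_\tau}\qquad(t>0).$$

The integral in (6) equals

$$\varepsilon^{\kappa_\tau}\int_0^\infty\exp(-\sigma)\operatorname{vol}Q_{\sigma/L}\,d\sigma\asymp\varepsilon^{\kappa_\tau}L^{\ell_\tau-d}.$$

Multiplying by $(2L)^d$ proves the lemma. ∎

**Theorem 3.5 (Lower bound from an obstructed pair).** *Let $\tau=(U,a,b)$ be a marked cut of $G$ whose pair $a,b$ is obstructed for $A$. For each $\mu\in(0,\frac12]$, there are $c>0$ and a neighbourhood of $A$ in which every matrix $A'$ satisfies*

$$E_G^{\mathcal P}(A';\mu,\Lambda)\ge c\,\Lambda^{-\kappa_\tau}(\log\Lambda)^{\ell_\tau}\qquad(\Lambda\ge2).$$

*Proof.* Normalize $|\nu|=1$ in (2). Let $D$ be the diagonal matrix with entries $\alpha$ on $U$ and $\beta$ outside $U$. Then (2) says $A^{\mathsf T}D\nu=\nu$. Fix $\eta>0$ such that

$$\eta\sqrt n\le1,\qquad \eta\sqrt n\,\|A^{\mathsf T}D-I\|\le\frac\mu4,\qquad 4n^2(\alpha+\beta)\eta\le\frac\mu4.$$

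Let $Y$ consist of the vectors $p$ with

$$p_b=t\nu_b,\qquad p_a=t(1+\eta\theta)\nu_a,\qquad p_i=t\eta z_i\quad(i\ne a,b),$$

where $\mu/5\le t\le2\mu/5$, $0\le\theta\le1$ and $z\in T_\tau(\eta/\Lambda)$. This parametrization is injective, with Jacobian $|\nu_a\nu_b|(t\eta)^{n-1}$. Lemma 3.4 gives

$$\operatorname{vol}Y\ge c\,\Lambda^{-\kappa_\tau}(\log\Lambda)^{\ell_\tau}. \tag{7}$$

Every $p\in Y$ satisfies $|p-t\nu|\le t\eta\sqrt n$ and $t\le|p|\le2t<\mu$. Also, $|p_i|\le2t|z_i|$ for all $i\in V$. If $(\alpha+\beta)\|A'-A\|\le\mu/4$, it follows that

$$|A'^{\mathsf T}Dp-p|\le\frac\mu2|p|,\qquad (\alpha+\beta)\Lambda\sum_{ij\in\partial U}|p_ip_j|\le\frac\mu4|p|^2. \tag{8}$$

Take any admissible $H$ and $M$, and let $Z$ be given by Lemma 3.3. For $e\in Z$ and $p=\nabla H(e)$, Eqs. (5) and (8) give

$$Dp\cdot A'e\ge p\cdot e-\frac\mu2|p||e|\ge\frac\mu2|p|^2.$$

Applying Lemma 3.2 to $U$ and to its complement gives

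$$Dp\cdot M(e)p\le\frac\mu4|p|^2.$$

Since $|Dp|\le(\alpha+\beta)|p|$, subtraction yields

$$|A'e-M(e)p|\ge\frac{\mu|p|}{4(\alpha+\beta)}\ge\frac{\mu^2}{20(\alpha+\beta)}\qquad\text{on }Z.$$

Integrating the square over $Z$ and using (7) proves the theorem. ∎

### 3.3. A matching construction and the sharp rate

The upper bound needs a Lyapunov function whose gradient rarely lies in a given thin cone. We obtain it by randomly perturbing the classical converse Lyapunov function [17]. Here a cone is a set invariant under multiplication by positive scalars.

**Lemma 3.6 (Choice of Hamiltonian).** *For every stable $F$, there are $\mu_0,C>0$ with the following property. For each Borel cone $\Gamma$, some $H\in\mathcal H_{\mu_0}$ satisfies*

$$F\cdot\nabla H<0\quad\text{and}\quad|F|\le C|\nabla H|\qquad\text{on }B\setminus\{0\},$$

$$\operatorname{vol}\{e\in B:\nabla H(e)\in\Gamma\}\le C\operatorname{vol}(\Gamma\cap B).$$

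*Proof.* Let $\varphi_t$ be the flow of $F$. Local exponential stability and compactness give $T>0$ with $|\varphi_T(e)|\le|e|/2$ on $B$. Put

$$H_0(e)=c_0\int_0^T|\varphi_t(e)|^2\,dt.$$

This function is $C^2$, and we choose $c_0>0$ so that $\nabla H_0$ is $\frac12$-Lipschitz on $B$. Grönwall's inequality gives $H_0\ge c|e|^2$. Furthermore,

$$F\cdot\nabla H_0=c_0\big(|\varphi_T(e)|^2-|e|^2\big)\le-\tfrac34c_0|e|^2.$$

Draw $S$ uniformly from a small Frobenius ball of symmetric matrices centred at zero, and set $H_S=H_0+\frac12e^{\mathsf T}Se$. If the ball is small enough, every $H_S$ lies in one class $\mathcal H_{\mu_0}$ and satisfies $F\cdot\nabla H_S\le-c|e|^2$. Since $|F|\le C|e|$, this implies $|\nabla H_S|\ge c|e|$, and hence $|F|\le C|\nabla H_S|$.

Fix $e\ne0$ and put $u=e/|e|$. The random vector $Su$ has a density bounded independently of $u$. Indeed, orthogonal conjugation preserves the law of $S$ and reduces the claim to the first column of $S$. The vector

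$$\frac{\nabla H_S(e)}{|e|}=\frac{\nabla H_0(e)}{|e|}+Su$$

lies in $B$, so it belongs to $\Gamma$ with probability at most $C\operatorname{vol}(\Gamma\cap B)$. Integrating over $e$ and applying Fubini's theorem produces the required $S$. ∎

For such an $H$ and for $e\ne0$, write

$$p=\nabla H(e),\qquad \omega=-\frac{F\cdot p}{|p|^2},\qquad v=F+\omega p. \tag{9}$$

Then $0<\omega\le C$, $v\cdot p=0$ and $|v|\le|F|\le C|p|$. Any skew-symmetric solution of $Jp=v$ gives the passive representation $F=(J-\omega I)p$.

**Remark 2.** For the complete mask, take $J=(vp^{\mathsf T}-pv^{\mathsf T})/|p|^2$, which is the formula of [8]. The resulting matrix is bounded, and continuous away from $0$. Cutting it off near $0$ gives continuous passive models that converge uniformly to $F$. By Theorem 3.1, the complete mask is the only one for which this is possible for all stable fields.

For a sparse mask, we route the power along a spanning tree that depends on $p$. Put $m_U=\max_{i\in U}|p_i|$.

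**Lemma 3.7 (Tree routing).** *Let $G$ be connected, let $p$ have no zero coordinate, and let $v\cdot p=0$. Suppose that for some $\varepsilon>0$, every nonempty proper $U\subset V$ has an edge $ij\in\partial U$ with*

$$|p_ip_j|>\varepsilon\,m_U\,m_{V\setminus U}. \tag{10}$$

*Then $Jp=v$ for a skew-symmetric $J\in\mathcal S(G)$ with entries bounded by $\|v\|_1/(\varepsilon\|p\|_\infty)$.*

*Proof.* Choose a spanning tree of maximum total weight for the edge weights $|p_ip_j|$. For a tree edge $ij$, let $U_{ij}$ be the component containing $i$ after that edge is deleted from the tree. Put $\Pi(U)=\sum_{l\in U}p_lv_l$. Define

$$J_{ij}=\frac{\Pi(U_{ij})}{p_ip_j}$$

on tree edges, and $J_{ij}=0$ elsewhere. Since $\Pi(V)=0$, the matrix $J$ is skew-symmetric.

As $j$ runs over the tree neighbours of $i$, the sets $U_{ji}$ partition $V\setminus\{i\}$. Hence

$$p_i(Jp)_i=-\sum_j\Pi(U_{ji})=p_iv_i,$$

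so $Jp=v$.

A tree edge $ij$ has maximum weight in $\partial U_{ij}$, since otherwise an exchange would improve the tree. It therefore satisfies (10) for $U=U_{ij}$. Finally, $\Pi(U)=-\Pi(V\setminus U)$ gives

$$|\Pi(U)|\le\|v\|_1\min(m_U,m_{V\setminus U})=\|v\|_1\frac{m_U\,m_{V\setminus U}}{\|p\|_\infty}.$$

Dividing by $|p_ip_j|$ proves the bound. ∎

**Theorem 3.8 (Sharp rate for passive models).** *Let $G$ be an incomplete mask, with $\kappa=\kappa(G)$ and $\ell=\ell(G)$.*

*(a) For every stable $F$, there are $\mu_0,C>0$ such that*

$$E_G^{\mathcal P}(F;\mu,\Lambda)\le C\,\Lambda^{-\kappa}(\log\Lambda)^\ell\qquad(0<\mu\le\mu_0,\ \Lambda\ge2).$$

*This bound is achieved with $R(e)$ a nonnegative multiple of the identity.*

*(b) For every $\mu\in(0,\frac12]$, there is $c>0$ such that*

$$E_G^{\mathcal P}(A;\mu,\Lambda)\ge c\,\Lambda^{-\kappa}(\log\Lambda)^\ell\qquad(\Lambda\ge2)$$

*for all $A$ in an open set of Hurwitz matrices containing $A_*$. This open set depends on $n$ and $\mu$, but not on $G$.*

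*Proof.* For (b), apply Theorem 3.5 to a marked cut with $(\kappa_\tau,\ell_\tau)=(\kappa,\ell)$. Every pair is obstructed for $A_*$, and there are finitely many masks.

For (a), the choice $M=0$ handles disconnected masks and any bounded range of $\Lambda$. Assume that $G$ is connected. For $0<\varepsilon\le\frac12$, let $\Gamma_\varepsilon$ be the cone of vectors $p$ that have a zero coordinate or fail the cut hypothesis of Lemma 3.7.

Suppose $p$ has no zero coordinate and fails that hypothesis at $U$. Choose $a\in U$ and $b\notin U$ with $|p_a|=m_U$ and $|p_b|=m_{V\setminus U}$. These vertices are non-adjacent, because $\varepsilon<1$. Thus $\tau=(U,a,b)$ is a marked cut.

Divide the remaining coordinates by $|p_a|$ on $U$ and by $|p_b|$ outside $U$. The result lies in $T_\tau(\varepsilon)$. For fixed $p_a,p_b\in[-1,1]$, these coordinates therefore range over a set of volume at most $\operatorname{vol}T_\tau(\varepsilon)$. By Lemma 3.4,

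$$\operatorname{vol}(\Gamma_\varepsilon\cap B)\le4\sum_\tau\operatorname{vol}T_\tau(\varepsilon)\le C\varepsilon^\kappa\big(\log(1/\varepsilon)\big)^\ell. \tag{11}$$

Choose $H$ by Lemma 3.6 for the cone $\Gamma_\varepsilon$, and use the notation (9). Where $p\notin\Gamma_\varepsilon$, take $J$ from Lemma 3.7. A fixed rule for breaking ties between trees makes $J$ measurable. Elsewhere take $J=0$.

The matrix $M=J-\omega I$ is passive, and its entries are bounded by $C_1/\varepsilon$ for some $C_1$ independent of $\varepsilon$. The residual vanishes where $p\notin\Gamma_\varepsilon$ and is at most $\sup_B|F|$ elsewhere. Taking $\varepsilon=C_1/\Lambda$ and using (11) with Lemma 3.6 proves (a). ∎

In [6], the mask is read off from the sparsity of the governing equations. The next result shows that this practice does not improve the worst-case exponent.

**Corollary 3.9 (Targets with the sparsity of the mask).** *(a) For every connected incomplete $G$, there is a Hurwitz matrix $A\in\mathcal S(G)$ with $E_G^{\mathcal P}(A;\mu,\Lambda)\ge c\Lambda^{-\kappa(G)}$ for each fixed $\mu$.*

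*(b) Let $G$ be a star, and let $A\in\mathcal S(G)$ be any Hurwitz matrix with positive diagonal entries at two leaves. Then $E_G^{\mathcal P}(A;\mu,\Lambda)\asymp\Lambda^{-1}$ for each sufficiently small fixed $\mu$.*

*Proof.* (a) Take a minimum separator $S$ and a vertex $s\in S$. By minimality, $s$ has a neighbour in every component of $G-S$. Choose neighbours $a,b$ in different components and set

$$(Ae)_s=-6e_s+8e_a-\tfrac{27}2e_b,\qquad (Ae)_a=e_s+e_a,\qquad (Ae)_b=2(e_s+e_b),$$

with $(Ae)_j=-e_j$ for all other $j$. The characteristic polynomial is $(\lambda+1)^n$. The pair $a,b$ is obstructed because $(Ae)_a-\frac12(Ae)_b=e_a-e_b$. Apply Theorem 3.5 with $U$ the component of $G-S$ containing $a$.

(b) Let $s$ be the centre and let $a,b$ be the two leaves. We have $A_{as}\ne0$, since otherwise $A_{aa}>0$ would be an eigenvalue. Likewise $A_{bs}\ne0$. Eq. (2) holds with

$$\nu_a=\frac{A_{aa}}{A_{as}},\qquad \nu_b=-\frac{A_{bb}}{A_{bs}},\qquad \alpha=\frac1{A_{aa}},\qquad \beta=\frac1{A_{bb}}.$$

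Apply Theorem 3.5 with $U=\{a\}$, together with Theorem 3.8(a). ∎

**Remark 3.** Harary [18] proved that the largest connectivity of a graph with $n$ vertices and $m\ge n-1$ edges is $\lfloor2m/n\rfloor$. For $n-1\le m<\binom n2$, this is therefore the best exponent in Theorem 3.8 that a fixed mask with $m$ edges can attain.

## 4. Sign-free dissipation and adaptive masks

### 4.1. Dropping the sign constraint

The implementation described in [6] places no sign constraint on its diagonal $R$. For Hamiltonians in $\mathcal H_\mu$, this freedom changes the relevant invariant from connectivity to minimum degree. Let $N[i]$ denote the vertex $i$ together with its neighbours.

**Lemma 4.1 (Local routing).** *Suppose $p$ has no zero coordinate and $|v_i|\le K\max_{j\in N[i]}|p_j|$ for all $i$. Then $v=(J-R)p$, where $J\in\mathcal S(G)$ is skew-symmetric, $R$ is diagonal, and all entries are bounded by $nK$.*

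*Proof.* Order the vertices so that $|p_i|$ is nondecreasing, and let $\pi(i)$ be the last vertex of $N[i]$. Call $i$ a child of $j$ if $\pi(i)=j\ne i$. This relation defines a rooted forest. Following the order, define

$$t_j=\frac1{p_{\pi(j)}}\Big(v_j+\sum_{i\text{ child of }j}t_ip_i\Big).$$

If $\pi(j)=j$, put $R_{jj}=-t_j$. Otherwise put $J_{j,\pi(j)}=-J_{\pi(j),j}=t_j$. Set all other entries to zero.

Row $j$ of $(J-R)p$ equals $t_jp_{\pi(j)}-\sum_{i\text{ child of }j}t_ip_i=v_j$. Moreover, $|t_j|\le K+\sum_{i\text{ child of }j}|t_i|$. By induction, $|t_j|$ is at most $K$ times the size of the subtree rooted at $j$. ∎

**Theorem 4.2 (Sharp rate for sign-free models).** *Let $G$ be incomplete, with minimum degree $\delta$. For every stable $F$ and each sufficiently small fixed $\mu$,*

$$E_G^{\mathcal S}(F;\mu,\Lambda)\le C\Lambda^{-\delta-1},$$

*and diagonal $R$ suffices. There is a Hurwitz matrix $A$, depending on $G$, with $E_G^{\mathcal S}(A;\mu,\Lambda)\ge c\Lambda^{-\delta-1}$ for each fixed $\mu$.*

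*Proof.* Let $\Gamma_\varepsilon$ consist of the vectors $p$ that have a zero coordinate or satisfy $\max_{j\in N[i]}|p_j|\le\varepsilon|p|$ for some $i$. Then $\operatorname{vol}(\Gamma_\varepsilon\cap B)\le C\varepsilon^{\delta+1}$. Choose $H$ by Lemma 3.6. Where $\nabla H\notin\Gamma_\varepsilon$, Lemma 4.1 represents $F$ exactly with entries at most $C_1/\varepsilon$. Put $M=0$ elsewhere and take $\varepsilon=C_1/\Lambda$. This proves the upper bound.

For the lower bound, choose a vertex $a$ of degree $\delta$ and a vertex $b\notin N[a]$. Define a Hurwitz matrix by

$$(Ae)_a=e_b,\qquad (Ae)_b=-e_a-e_b,\qquad (Ae)_j=-e_j\quad(j\ne a,b).$$

Put $\eta=\mu/(4n)$. Let $Y$ consist of the vectors with

- $p_b=t\in[\mu/5,2\mu/5]$;
- $|p_j|\le\eta t/\Lambda$ for $j\in N[a]$;
- $|p_j|\le\eta t$ for all remaining $j$.

Then $|p|<\mu$ on $Y$, and $\operatorname{vol}Y\ge c\Lambda^{-\delta-1}$. On the set $Z$ from Lemma 3.3, Eq. (5) gives $te_b\ge(\mu-\eta\sqrt n)\,t|e|$ and $|e|\ge t$. Hence $(Ae)_a=e_b\ge\mu t/2$. Every admissible $M$ satisfies $|(Mp)_a|\le n\eta t=\mu t/4$. The residual is therefore at least $\mu^2/20$ on $Z$. ∎

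**Remark 4.** Since $\kappa\le\delta$, passivity costs at least one power of $\Lambda$ in the worst case. However, a sign-free fit does not certify stability. Lemma 4.1 with $p=e$ represents every $A\in\mathcal S(G)$, stable or not, almost everywhere with bounded coefficients and $H=\frac12|e|^2$.

### 4.2. State-dependent masks

Theorems 3.1 and 3.8(b) apply even when the mask is selected for the target. They can be avoided if the mask varies with the state.

**Theorem 4.3 (Exact representation with linearly many active edges).** *For every stable $F$, there are $\mu_0>0$, $H\in\mathcal H_{\mu_0}$, and bounded continuous functions $\omega>0$ and $J=-J^{\mathsf T}$ on $B\setminus\{0\}$ such that*

$$F=(J-\omega I)\nabla H.$$

*At each state, $J$ has at most $3n-2$ nonzero entries above the diagonal.*

*Proof.* We use the northwest-corner rule from transportation theory. Let $\xi,\zeta\in\mathbb R^n_{\ge0}$ have the same sum $\sigma$. Partition $[0,\sigma]$ into consecutive intervals of lengths $\xi_i$, and again into consecutive intervals of lengths $\zeta_j$. Let $W(\xi,\zeta)_{ij}$ be the length of the overlap of interval $i$ of the first partition with interval $j$ of the second.

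The matrix $W$ depends continuously on $(\xi,\zeta)$. It has row sums $\xi_i$ and column sums $\zeta_j$. If $\sigma>0$, it has at most $|\operatorname{supp}\xi|+|\operatorname{supp}\zeta|-1$ nonzero entries.

Take $H$ from Lemma 3.6 and use (9). Call $j$ a *hub* if $p_j^2>|p|^2/(2n)$. Let $\zeta_j$ be proportional to $(p_j^2-|p|^2/(2n))_+$, normalized so that $\sum_j\zeta_j=n$. The unnormalized sum is at least $|p|^2/2$, so $\zeta$ is continuous. Define

$$\Theta=W(\mathbf 1,\zeta),\qquad h_j=\sum_i\Theta_{ij}p_iv_i.$$

The vector $h$ is supported on the hubs, and its entries sum to $p\cdot v=0$. We may therefore set $\Psi=W(h_+,h_-)$, where $h_\pm$ are the positive and negative parts of $h$. Put

$$K_{ij}=\Theta_{ij}\frac{v_i}{p_j}+\frac{\Psi_{ij}}{p_ip_j},\qquad J=K-K^{\mathsf T}.$$

A term is understood to be zero when its coefficient $\Theta_{ij}$ or $\Psi_{ij}$ is zero.

Only hub coordinates occur in the denominators of nonzero terms. Hence $J$ is continuous, and its entries are bounded by $C|v|/|p|\le C$. The number of active edges is at most $(2n-1)+(n-1)$.

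If $i$ is not a hub, then $(Jp)_i=\sum_j\Theta_{ij}v_i=v_i$. If $i$ is a hub, then

$$(Jp)_i=v_i+\frac{(h_+)_i-h_i-(h_-)_i}{p_i}=v_i.$$

Thus $Jp=v$, as required. ∎

## 5. Examples and discussion

Table 1 lists the worst-case orders in dimension five, the dimension of the error system in [6]. The cycle has a better passive exponent than the two triangles, although it has fewer edges.

**Table 1.** Sharp worst-case orders of the mean-square residual for $n=5$ and sufficiently small fixed $\mu$.

| Mask | Edges | Passive | Sign-free |
|---|---|---|---|
| Star, as in [6] | 4 | $\Lambda^{-1}$ | $\Lambda^{-2}$ |
| Path | 4 | $\Lambda^{-1}\log\Lambda$ | $\Lambda^{-2}$ |
| Cycle | 5 | $\Lambda^{-2}\log\Lambda$ | $\Lambda^{-3}$ |
| Two triangles sharing a vertex | 6 | $\Lambda^{-1}$ | $\Lambda^{-3}$ |
| Wheel | 8 | $\Lambda^{-3}$ | $\Lambda^{-4}$ |
| Complete graph | 10 | $0$ for large $\Lambda$ | $0$ for large $\Lambda$ |

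A particular target can be easier than the worst case, so we also examine the neuron itself. Freeze the context $(x_1,u_1,u_2,\phi_1)$ on which the pH-PINN is conditioned. Assume that both memristors lie on the same outer branch, so that $u_1,u_2>1$ or $u_1,u_2<-1$. In the variables $e=(e_x,e_y,e_z,e_u,e_\phi)$, the linearized error field of [6] is split as $F=F_c+F_d$, with

$$F_c=\begin{pmatrix}e_y+2kfu_1x_1e_u+\rho x_1e_\phi\\-2dx_1e_x\\ rse_x\\ e_x\\ e_x\end{pmatrix},\qquad F_d=\begin{pmatrix}(N_0-2g_e)e_x\\-e_y\\-re_z\\-e_u\\-qe_\phi\end{pmatrix}. \tag{12}$$

Here $g_e$ is the coupling strength, the parameters $d,r,s,q$ are positive, and $k,f,\rho$ are real. The number $N_0$ depends only on the context and the intrinsic parameters. Besides the residual of $F$, the pH-PINN penalizes the residuals of $F_c$ and $F_d$ separately.

**Theorem 5.1 (Passive fits of the frozen neuron).** *Fix the context and intrinsic parameters in (12). For all sufficiently large $g_e$, the following statements hold.*

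*(a) The field $F$ equals $(J-R)\nabla H$ almost everywhere, with $H=\frac12|e|^2$, bounded skew-symmetric $J$ supported on the star centred at $e_x$, and bounded diagonal $R\succeq0$.*

*(b) If $x_1<0$, there is $c>0$, independent of $g_e$, such that*

$$\int_B\big(|F_c-J\nabla H|^2+|F_d+R\nabla H|^2\big)\,de\ge c$$

*for every $H\in C^1(B)$, every measurable skew-symmetric $J$, and every measurable diagonal $R\succeq0$.*

*Proof.* (a) Number the coordinates so that

$$F_1=-\gamma e_1+\sum_{j\ge2}b_je_j,\qquad F_j=c_je_1-r_je_j\quad(j\ge2),$$

where $\gamma=2g_e-N_0$ and $r_j>0$. Put $\sigma_j=b_j+c_j$ and assume $\gamma\ge\sum_j\sigma_j^2/r_j$.

At a point with no zero coordinate, call a leaf $j$ *large* if $r_j|e_j|\ge|\sigma_je_1|$, and *small* otherwise. Define the entries as follows.

- For a large leaf, put $J_{1j}=b_j$ and $R_{jj}=r_j-\sigma_je_1/e_j\in[0,2r_j]$.
- For a small leaf, put $J_{1j}=-c_j$ and $R_{jj}=r_j$.
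- At the centre, put $R_{11}=\gamma-\sum_{j\text{ small}}\sigma_je_j/e_1\in[0,2\gamma]$.

With $J_{j1}=-J_{1j}$, substitution gives $(J-R)e=F(e)$.

(b) Assume $2g_e-N_0\ge1$. Choose an interior point of $B$ whose coordinates are all positive, with $e_u$ and $e_\phi$ small compared with $e_y$. Since $x_1<0$, there are a ball $Z\subset B$ around it and a constant $c_1>0$ such that, on $Z$, every component of $F_c$ is at least $c_1$ and every component of $F_d$ is at most $-c_1$. Neither $Z$ nor $c_1$ depends on $g_e$.

Let $e\in Z$ and $p=\nabla H(e)$. If some $p_j\le0$, then $(F_d+Rp)_j\le-c_1$. Otherwise all $p_j$ are positive, and

$$p\cdot(F_c-Jp)=p\cdot F_c\ge c_1|p|.$$

In either case the integrand is at least $c_1^2$. Integrating over $Z$ proves the claim. ∎

The star mask is thus adequate for this frozen neuron at strong coupling. At negative voltage, it is the separate conservative and dissipative losses that exclude an exact fit with diagonal $R\succeq0$. The mask itself becomes an obstacle for a stable linear system with two self-amplifying leaves, by Corollary 3.9(b). In [6], the memristor supplies one such leaf on its middle branch when its switching parameter exceeds $\frac12$.

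## 6. Summary and conclusions

We have determined how far the masked architecture of [6] can be extended to exponentially stable systems by removing separability or changing the mask.

*(i) Uniform approximation.* Continuous passive models with a fixed mask approximate every stable field uniformly if and only if the mask is complete. One linear system defeats all incomplete masks, for every $C^1$ Hamiltonian.

*(ii) Sharp mean-square rates.* For Hamiltonians of fixed bounded conditioning and incomplete masks, the worst-case residual has order $\Lambda^{-\kappa}(\log\Lambda)^\ell$ under passivity and $\Lambda^{-\delta-1}$ without it. Diagonal dissipation attains both orders, and allowing off-diagonal dissipation on the mask improves neither.

*(iii) Adaptive masking.* Adapting a fixed mask to the target does not remove the passive lower bounds. Adapting it to the state gives an exact passive representation, continuous away from the equilibrium, with at most $3n-2$ active edges.

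These results concern autonomous fields in fixed coordinates. The mean-square bounds use samples spread over a ball, and need not hold for data confined to one trajectory. They also keep $\mu$ fixed, whereas the network in [6] is not constrained to lie in $\mathcal H_\mu$. The upper bounds describe what the model class contains and do not address training. The optimal rate when $\mu$ may decrease with $\Lambda$ remains open, as does the effect of a learned change of coordinates.
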